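\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prpstn}{Proposition}
\newtheorem{crllr}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{dfntn}{Definition}
\newtheorem{rmrk}{Remark}
\newtheorem{xmpl}{Example}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The number of barriers in singular control\\ of absorbed L\'evy processes\\ with state-dependent rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted singular control of a finite-mean L\'evy process absorbed below zero. The running reward is bounded, non-negative and Lipschitz, and the marginal reward of control is a smooth function of the state, bounded and bounded away from zero. No convexity or monotonicity is assumed. We prove that a strategy with finitely many barriers is optimal for almost every discount rate in two cases: when the process has a Gaussian component and a profitability condition holds at the origin, and when it is a compound Poisson process with positive drift. The jumps may have both signs, and their law need have no regularity. The conclusion fails for every spectrally negative process with positive mean, no Gaussian component and a completely monotone L\'evy density of infinite mass. For such a process, an arbitrarily small $C^1$ running reward can make finitely many barriers insufficient at all rates in a given compact interval, apart from a set of arbitrarily small measure. For the Cram\'er--Lundberg dividend problem we obtain a distribution-free bound on the mean number of barriers, and an example that needs infinitely many.
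\end{abstract}

\section{Introduction}

In dividend, harvesting and inventory models, a singular control problem is regarded as solved once the optimal strategy has been reduced to finitely many numbers. In the best case there is just one, a reflecting barrier. For L\'evy processes with jumps of both signs, Noba and Yamazaki \cite{NY} proved that one barrier is optimal when the running cost is convex. Mordecki, Muler and Oli\'u \cite{MMO} allowed the marginal cost of control to depend on the state, and reached the same conclusion under a sign and monotonicity condition on an average of the marginal costs. For the dividend problem of a spectrally negative process, Loeffen \cite{L08} showed that one barrier suffices if the L\'evy density is completely monotone.

Without a hypothesis of this kind, regions of waiting and of intervention can alternate. Gerber \cite{Ge} proved that such \emph{band strategies} are optimal in the Cram\'er--Lundberg model; see also \cite{AM,Sch}. Azcue and Muler \cite{AM} found a claim distribution for which one barrier is not enough, and Avram, Palmowski and Pistorius \cite{APP15} constructed the bands recursively for spectrally negative processes. Junca, Moreno-Franco and P\'erez \cite{JMP} treated state-dependent rewards and, for Brownian motion with drift, gave an algorithm that produces optimal barriers under additional conditions. Numerical methods for locating bands are developed in \cite{AG}. As far as we know, no published result guarantees a finite number of bands for a general jump law, even in the Cram\'er--Lundberg model.

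The present paper addresses this question. We use the functional of \cite{MMO}, written as a reward and stopped at ruin as in \cite{JMP}. It contains de Finetti's dividend problem. Our rewards are bounded, so the unabsorbed problem with exponentially growing costs of \cite{MMO} is not a special case.

Our main result, Theorem \ref{T:finite}, concerns processes with a Gaussian component, subject to a profitability condition at the origin, and compound Poisson processes with positive drift. It states that the number of bands is dominated by a locally integrable function of the discount rate. Hence finitely many barriers are optimal at almost every rate. The jump law is otherwise arbitrary, apart from having a finite mean, and the proof does not use scale functions. Example \ref{X:infinite} shows that exceptional rates do occur.

Our second result, Theorem \ref{T:infinite}, shows that the restriction on the process cannot be dropped. For the gamma risk process, for instance, a small continuously differentiable running reward can rule out every finite set of barriers at most discount rates in a prescribed compact interval. Among spectrally negative processes with positive mean and completely monotone L\'evy density, the two theorems give a necessary and sufficient condition (Corollary \ref{C:dichotomy}). The well-behaved processes lie at the two extremes of path regularity, and all those in between fail.

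The proof of Theorem \ref{T:finite} first shows that the intervention region grows with the discount rate, and then that its boundary points cannot move slowly. Since they stay in a bounded interval, there can be only a few of them on average. The idea of obtaining generic regularity from a monotone family of solutions comes from the obstacle problem; see Monneau \cite{Mo} and Figalli, Ros-Oton and Serra \cite{FRS}. Our monotonicity argument is in the spirit of the comparative statics of \cite{To,QS}, and uses decisions at Poisson times as in \cite{AGS}.

Section 2 describes the model and states the results. Section 3 proves them. Section 4 applies them to the Cram\'er--Lundberg model.

\section{Main results}

\subsection{Preliminaries}

Let $X$ be a L\'evy process with finite mean on a filtered space satisfying the usual conditions, with $X_0=x$ under $\E_x$. Its generator is
$$
\cL w(x)=\frac{\sigma^2}{2}w''(x)+\cN w(x),\qquad
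\cN w(x)=\mu w'(x)+\int_{\xR}\bigl(w(x+y)-w(x)-yw'(x)\bigr)\Pi(dy),
$$
where $\mu=\E_0X_1$, $\sigma\ge0$ and $\int(y^2\wedge|y|)\Pi(dy)<\infty$. For non-smooth $w$ of at most linear growth, $\cL w$ is understood as a distribution. We put $\overline\Pi(t)=\Pi((-\infty,-t))$ for $t>0$, and write $\|\cdot\|$ for the supremum norm. \emph{Functions defined on $[0,\infty)$ are extended by zero to the negative half-line.}

\begin{assumption}\label{A:rewards}
The running reward $f\colon[0,\infty)\to[0,\infty)$ is bounded and Lipschitz. The marginal reward $g\colon[0,\infty)\to[g_0,g_1]$, where $0<g_0\le g_1<\infty$, is of class $C^2$ with bounded first and second derivatives.
\end{assumption}

Set $G(x)=\int_0^xg(y)\,dy$ for $x\ge0$.

\begin{assumption}\label{A:process}
One of the following holds.
\begin{itemize}
\item[\rm(a)] $\sigma>0$ and $\liminf_{x\downarrow0}(f+\cL G)(x)>0$.
\item[\rm(b)] $\sigma=0$, $\lambda:=\Pi(\xR)<\infty$, and the drift $p:=\mu-\int y\,\Pi(dy)$ is positive.
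\end{itemize}
\end{assumption}

\begin{rmrk}\label{R:netprofit}
The inequality in (a) is used only to keep the barriers away from the origin. If $g\equiv1$ then $\cL G\ge\mu$ on $(0,\infty)$, so it follows from the net profit condition $\mu>0$.
\end{rmrk}

\begin{dfntn}[Admissible controls]
Let $D$ be adapted, non-decreasing and right-continuous, with $D_{0^-}=0$. Put $X^D=X-D$, $X^D_{0^-}=x\ge0$ and $\tau=\inf\{t\ge0\colon X^D_t<0\}$. We call $D$ \emph{admissible} if $\Delta D_t\le(X^D_{t^-}+\Delta X_t)^+$ for all $t$ and $D$ is constant on $[\tau,\infty)$.
\end{dfntn}

\begin{dfntn}[Band controls]
Let $0=a_1\le b_1<a_2\le b_2<\dots<a_N\le b_N<a_{N+1}=\infty$. The intervals $[a_i,b_i]$ are the \emph{bands}, the points $b_i$ are the \emph{barriers}, and the intervals $(b_i,a_{i+1})$ are the \emph{gaps}. The corresponding \emph{$N$-band control} lowers a state in the gap $(b_i,a_{i+1})$ to $b_i$ at once. In the band $[a_i,b_i]$ it reflects the process at $b_i$, until the process jumps to $[a_{i+1},\infty)$ or passes below $a_i$; the rule is then applied afresh. A continuous passage below $a_i$, $i\ge2$, counts as an entrance into the gap beneath it.
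\end{dfntn}

Each change of band moves the state by at least the length of the shortest gap, so these changes do not accumulate in finite time.

\subsection{The control problem and main results}

For a discount rate $\delta>0$ and an admissible $D$, let
\begin{multline*}
J_\delta(x,D)=\E_x\Bigl[\int_0^\tau e^{-\delta t}\bigl(f(X^D_t)\,dt+g(X^D_{t^-})\,dD^c_t\bigr)\\
+\sum_{0\le t\le\tau}e^{-\delta t}\bigl(G(X^D_t+\Delta D_t)-G(X^D_t)\bigr)\Bigr],
\end{multline*}
where $D^c$ is the continuous part of $D$. Thus a lump intervention earns the integral of $g$ over the states it crosses, which is the convention of \cite{JMP,MMO}. The value function is $V_\delta(x)=\sup_DJ_\delta(x,D)$.

\begin{dfntn}
$N(\delta)$ is the least $N$ such that some $N$-band control is optimal for every $x\ge0$. If there is no such control, $N(\delta)=\infty$.
\end{dfntn}

\begin{thrm}\label{T:finite}
Let Assumptions \ref{A:rewards} and \ref{A:process} hold.
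\begin{itemize}
\item[\rm(i)] The function $N$ is bounded above by a locally integrable function on $(0,\infty)$. In particular, for Lebesgue almost every $\delta>0$ a control with finitely many bands is optimal.
\item[\rm(ii)] If $\delta<\delta'$, then $V_\delta-V_{\delta'}$ is non-decreasing.
\end{itemize}
\end{thrm}

Since $V_\delta-G$ is non-decreasing, (ii) implies that the intervention region $\{V_\delta'=g\}$ grows with $\delta$.

\begin{thrm}\label{T:infinite}
Suppose that $X$ has no positive jumps, that $\mu>0$ and $\sigma=0$, and that the L\'evy measure of $-X$ has infinite mass and a completely monotone density. Let $g\equiv1$. For every compact interval $J\subset(0,\infty)$ and every $\eta>0$ there is a non-negative $f\in C^1([0,\infty))$, with $\|f\|+\|f'\|\le\eta$, such that $N(\delta)=\infty$ for all $\delta\in J$ outside a set of measure at most $\eta$.
\end{thrm}

For the same processes and $f=0$, one has $N(\delta)=1$ for every $\delta$ by \cite{L08}. The two theorems and Remark \ref{R:netprofit} give the following criterion.

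\begin{crllr}\label{C:dichotomy}
Let $g\equiv1$, and let $X$ have positive mean, no positive jumps, and a completely monotone density for the L\'evy measure of $-X$. Then the following are equivalent:
\begin{itemize}
\item[\rm(i)] for every $f$ as in Assumption \ref{A:rewards}, $N(\delta)<\infty$ for almost every $\delta$;
\item[\rm(ii)] $\sigma>0$ or $\Pi(\xR)<\infty$.
\end{itemize}
\end{crllr}

\section{Proofs of the main results}

Fix $J=[\delta_1,\delta_2]\subset(0,\infty)$. All discount rates belong to $J$, and the positive constants $c,C$ do not depend on them.

\subsection{Supersolutions and monotonicity in the discount rate}

This subsection needs only Assumption \ref{A:rewards}. A \emph{supersolution} is a right-continuous function $w\colon[0,\infty)\to[0,\infty)$ of at most linear growth such that
$$
w-G\ \text{ is non-decreasing},\qquad(\delta-\cL)w\ge f\ \text{ on }(0,\infty).
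$$
If $w(x)=K+g_1x$ with $K\ge g_1$, then $\cL w\le g_1(|\mu|+\int_{y<-1}|y|\Pi(dy))$ on $(0,\infty)$. So this function is a supersolution for all $\delta\in J$ when $K$ is large.

For $\Lambda>\delta_2$ and $\tau_0=\inf\{t\colon X_t<0\}$, define
$$
\cR_\Lambda w(x)=\E_x\int_0^{\tau_0}e^{-\Lambda t}w(X_t)\,dt,\qquad
\cM w(x)=G(x)+\sup_{0\le y\le x}(w-G)(y).
$$

\begin{lmm}\label{L:verification}
Every supersolution satisfies $w\ge V_\delta$ and $w\ge\cR_\Lambda(f+(\Lambda-\delta)w)$.
\end{lmm}

\begin{proof}
Let $w_\eta(x)$ be the average of $w(x+t)$ against a smooth probability density supported in $\eta<t<2\eta$. Then $w_\eta$ is smooth, $w_\eta\ge w\ge0$, and $w_\eta\to w$ pointwise. On $[0,\infty)$ we have
$$
(\delta-\cL)w_\eta\ge f-C\eta,\qquad w_\eta'\ge(1-C\eta)g.
$$
Apply It\^o's formula to $e^{-\delta t}w_\eta(X^D_t)$ up to $\tau$, localize, and discard the non-negative terminal value. This gives $w_\eta(x)\ge(1-C\eta)J_\delta(x,D)-C\eta/\delta$. With $D=0$ and rate $\Lambda$, the same argument gives $w_\eta\ge\cR_\Lambda(f-C\eta+(\Lambda-\delta)w)$. Let $\eta\to0$.
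\end{proof}

\begin{prpstn}\label{P:monotone}
There is a smallest supersolution $u_\delta$. Let $m_\delta=(\delta-\cL)u_\delta-f$, a non-negative measure on $(0,\infty)$. If $\delta<\delta'$, then $u_\delta-u_{\delta'}$ is non-negative and non-decreasing on $\xR$, and $m_\delta\le m_{\delta'}$.
\end{prpstn}

\begin{proof}
Define
\begin{equation}\label{eq:iteration}
v_0=0,\qquad v_{j+1}=\cR_\Lambda\bigl(f+(\Lambda-\delta)\cM v_j\bigr).
\end{equation}
The sequence increases. Every supersolution $w$ satisfies $\cM w=w$, so $v_j\le\cM v_j\le w$ by Lemma \ref{L:verification}. The limit $v=v^\Lambda_\delta$ is a fixed point of \eqref{eq:iteration}.

The processes $X$ and $-X$, killed on entering the negative half-line, are in duality with respect to Lebesgue measure \cite[Theorem II.5]{B}. Dynkin's formula for $-X$ and a test function therefore shows that $(\Lambda-\cL)\cR_\Lambda w=w$ on $(0,\infty)$. Hence
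\begin{equation}\label{eq:penalized}
m^\Lambda_\delta:=(\delta-\cL)v-f=(\Lambda-\delta)(\cM v-v)\ge0.
\end{equation}
Since $0\le v\le K+g_1x$, the integral of $m_\delta^\Lambda$ against a fixed test function is bounded in $\Lambda$. Thus $\cM v-v\to0$ in $L^1_{\rm loc}(0,\infty)$ as $\Lambda\to\infty$.

By Helly's theorem, every sequence $\Lambda\to\infty$ has a subsequence along which the non-decreasing functions $\cM v-G$ converge almost everywhere. The right-continuous version of the limit of $\cM v$ is a supersolution by \eqref{eq:penalized}, and it lies below every supersolution. It is therefore the smallest one, $u_\delta$, whatever the subsequence. Moreover, $m^\Lambda_\delta\to m_\delta$ as distributions.

Write $w_1\succeq w_2$ if $w_1-w_2$ is non-negative and non-decreasing. This relation implies
\begin{equation}\label{eq:order}
\cM w_1-w_1\le\cM w_2-w_2,\qquad\cM w_1\succeq\cM w_2.
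\end{equation}
Indeed, with $F_i=w_i-G$ we have $(\cM w_i-w_i)(x)=\sup_{y\le x}(F_i(y)-F_i(x))$, which gives the first assertion. The increment of $\cM w_i-G$ over $[x,x']$ equals
$$
\Bigl(\sup_{x\le y\le x'}\bigl(F_i(y)-F_i(x)\bigr)-(\cM w_i-w_i)(x)\Bigr)^+,
$$
which gives the second.

By translation of paths, $w\succeq0$ implies $\cR_\Lambda w\succeq0$. Let $\tilde v_j$ be the sequence \eqref{eq:iteration} for $\delta'$, with the same $\Lambda$. Then $\cM\tilde v_j\succeq0$ and
$$
v_{j+1}-\tilde v_{j+1}=\cR_\Lambda\bigl((\Lambda-\delta)(\cM v_j-\cM\tilde v_j)+(\delta'-\delta)\cM\tilde v_j\bigr).
$$
Induction gives $v^\Lambda_\delta\succeq v^\Lambda_{\delta'}$. By \eqref{eq:penalized} and \eqref{eq:order}, $\cM v^\Lambda_\delta\succeq\cM v^\Lambda_{\delta'}$ and $m^\Lambda_\delta/(\Lambda-\delta)\le m^\Lambda_{\delta'}/(\Lambda-\delta')$. Let $\Lambda\to\infty$.
\end{proof}

\subsection{Regularity of the smallest supersolution}

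Under Assumption \ref{A:process} we shall see that $u_\delta$ is locally Lipschitz on $[0,\infty)$. We write
$$
n_\delta=u_\delta'-g\ge0,
$$
and omit the index $\delta$ when it is fixed. By Proposition \ref{P:monotone}, $n_\delta$ is non-increasing in $\delta$.

When $\sigma>0$ we separate the small jumps. For $\rho\in(0,1]$, set
$$
k(t)=\int_{(0,\rho]}(y-t)^+\Pi(dy),\qquad k(-t)=\int_{[-\rho,0)}(|y|-t)^+\Pi(dy)\qquad(t>0),
$$
and $\cK w(x)=\int k(t)w(x+t)\,dt$. On each half-line $k$ is convex and decreases in $|t|$. Its integral is $\kappa=\frac12\int_{|y|\le\rho}y^2\Pi(dy)$, and we take $\rho$ so small that $\kappa\le\sigma^2/24$. By Taylor's formula,
$$
\cN w=\cK w''+\cL_1w,\qquad\cL_1w(x)=\mu_\rho w'(x)+\int_{|y|>\rho}(w(x+y)-w(x))\Pi(dy),
$$
for a constant $\mu_\rho$. We also use the non-increasing function
$$
\beta(t)=1+|\mu|+\int_{y<-t}|y|\,\Pi(dy),\qquad t>0,
$$
which is integrable near zero.

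\begin{lmm}\label{L:gauss}
Under Assumption \ref{A:process}(a) the following hold.
\begin{itemize}
\item[\rm(i)] $u(0)=0$, $0\le u'(x)\le C(1+x)$, and $u'$ is Lipschitz on compact subsets of $(0,\infty)$, uniformly in $\delta\in J$. In particular, $m$ is a locally bounded function.
\item[\rm(ii)] $m=0$ almost everywhere on $\{n>0\}$.
\item[\rm(iii)] There is $x_1\in(0,1]$ such that $n_\delta>0$ on $(0,x_1]$ for all $\delta\in J$.
\end{itemize}
\end{lmm}

\begin{proof}
\emph{Step 1: a bound at the origin.} If $w$ is non-negative, non-decreasing and concave on $[0,\infty)$, then $\cN w\le(\beta-1)w'$ on $(0,\infty)$. Take $w(0)=0$ and
$$
w'(x)=\max\Bigl\{K\exp\Bigl(-\frac2{\sigma^2}\int_0^x\beta\Bigr),\ g_1+\|f\|\Bigr\}.
$$
Where the first term is the larger, $\cL w\le-w'\le-f$. For large $K$ the other region lies in $[1,\infty)$, and there $\cL w+f\le\beta(1)(g_1+\|f\|)\le\delta_1w(1)$. So $w$ is a supersolution, and $v_j(x)\le Kx$ in \eqref{eq:iteration}. We may assume that $K\ge g_1$ and $\delta_1K\ge\operatorname{Lip}(f)$.

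\emph{Step 2: first derivatives.} Put $\gamma=\|g'\|/g_0$. We claim that
\begin{equation}\label{eq:lip}
w(x+\varepsilon)\le e^{\gamma\varepsilon}w(x)+K\varepsilon\qquad(x\ge0,\ \varepsilon>0)
\end{equation}
holds for $w=v_j$ and for $w=\cM v_j$. It is trivial for $v_0$.

Suppose that it holds for $v_j$. The quantity $\cM v_j(x+\varepsilon)$ is the supremum of $v_j(y)+G(x+\varepsilon)-G(y)$ over $y\le x+\varepsilon$. For $y\ge\varepsilon$, use \eqref{eq:lip} at $y-\varepsilon$ together with $g(\cdot+\varepsilon)\le e^{\gamma\varepsilon}g$. For $y<\varepsilon$, the expression is at most $K\varepsilon+e^{\gamma\varepsilon}G(x)$. This proves \eqref{eq:lip} for $\cM v_j$.

Now run the same path from $x$ and from $x+\varepsilon$, and let $\tau_0$ be the ruin time of the lower one. As $v_{j+1}(X_{\tau_0}+\varepsilon)\le K\varepsilon$,
$$
v_{j+1}(x+\varepsilon)\le e^{\gamma\varepsilon}v_{j+1}(x)+\E_x\Bigl[\int_0^{\tau_0}\Lambda K\varepsilon e^{-\Lambda t}dt+K\varepsilon e^{-\Lambda\tau_0}\Bigr],
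$$
which completes the induction. The same coupling gives $v_{j+1}(x+\varepsilon)\ge v_{j+1}(x)-\varepsilon\operatorname{Lip}(f)/\Lambda$. Hence $v=v_\delta^\Lambda$ satisfies $v(0)=0$ and $|v'(x)|\le C(1+x)$, uniformly in $\Lambda$.

\emph{Step 3: second derivatives.} Let $0\le\chi\le1$ be smooth with compact support in $(0,\infty)$, and put $w=\chi v$. By \eqref{eq:penalized},
\begin{equation}\label{eq:cutoff}
\bigl(\tfrac{\sigma^2}2+\cK\bigr)w''=-\chi m^\Lambda+E\quad\text{on }\xR,
\end{equation}
where
\begin{multline*}
E=\chi(\delta v-f-\cL_1v)+\tfrac{\sigma^2}2(\chi''v+2\chi'v')+v\,\cK\chi''\\
+\int_{|y|\le\rho}(\chi(\cdot+y)-\chi)(v(\cdot+y)-v)\,\Pi(dy).
\end{multline*}
By Step 2, $\|E\|\le C$. The convolution operator in \eqref{eq:cutoff} is inverted by a Neumann series, so
$$
(\sigma^2/2-\kappa)\|w''\|\le\|\chi m^\Lambda\|+C<\infty.
$$
As $\chi$ is arbitrary, $v\in C^1(0,\infty)$. Then $E$, $\chi m^\Lambda$ and $\cK w''$ are continuous, and $w\in C^2$.

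Suppose that $\chi m^\Lambda$ has a positive maximum at $x_0$. Near $x_0$ we have $\cM v>v$, so $\cM v=G+A$ with a constant $A\in[0,C]$. The function $\chi(G+A)-w$ has a local maximum at $x_0$, whence $w''(x_0)\ge-C$. Now \eqref{eq:cutoff} gives $\|\chi m^\Lambda\|\le\kappa\|w''\|+C$. The two estimates bound $\|w''\|$ and $\|\chi m^\Lambda\|$ uniformly in $\Lambda$. Thus $v\to u$ in $C^1_{\rm loc}(0,\infty)$, and (i) follows.

If $n>0$ on a compact interval $[x,x']\subset(0,\infty)$, then $(v-G)'\ge c$ there for large $\Lambda$. On this interval $\cM v-v$ starts below $C/\Lambda$, decreases at rate at least $c$ until it vanishes, and then stays zero. Hence $m^\Lambda=0$ on $[x+C/(c\Lambda),x']$. This proves (ii).

\emph{Step 4: proof of} (iii). By monotonicity it suffices to take $\delta=\delta_2$. Let $U=u-G$ and $F=\frac{\sigma^2}2n+\cK n$. On $(0,\infty)$,
\begin{align*}
F'&=\delta u-m-(f+\cL G)-\cL_1U\\
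&\le-(f+\cL G)+\delta u+|\mu_\rho|n+\Pi(\{|y|>\rho\})\,U.
\end{align*}
Near zero, $F$ is bounded and $F'$ is bounded above, so $F(0^+)$ exists. Since $\cK n$ is continuous, $n(0^+)$ exists too.

Suppose that $n(0^+)=0$. By Assumption \ref{A:process}(a), $F$ is then strictly decreasing on some $(0,x_2]$. For $x$ in that interval, the monotonicity of $k$ on $(0,\infty)$ gives
$$
\frac{\sigma^2}2n(x)<\cK n(0)-\cK n(x)\le\int_0^xk(t)n(t)\,dt\le\kappa\sup_{(0,x]}n.
$$
This is impossible at a point $x>0$ where $n$ attains its maximum over $(0,x_2]$. So $n(0^+)>0$.
\end{proof}

In case (a) we shall use the function
\begin{equation}\label{eq:ha}
h_\delta=\delta u_\delta-f-\tfrac{\sigma^2}2g'-\cN u_\delta,\qquad\text{so that}\quad h_\delta=\tfrac{\sigma^2}2n_\delta'+m_\delta\quad\text{a.e.}
\end{equation}
By Lemma \ref{L:gauss} and dominated convergence, it is continuous on $(0,\infty)$ and locally bounded, uniformly in $\delta$.

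In case (b) put $q=\delta+\lambda$. The supersolution inequality gives $0\le pu'\le qu$, so $u$ is locally Lipschitz on $[0,\infty)$, uniformly in $\delta$. The counterpart of \eqref{eq:ha}, familiar from \cite{AM}, is
\begin{equation}\label{eq:hb}
h_\delta=qu_\delta-f-pg-\int u_\delta(\cdot+y)\Pi(dy),\qquad\text{so that}\quad h_\delta=pn_\delta+m_\delta\quad\text{a.e.}
\end{equation}
The integral is non-decreasing and right-continuous. Therefore $h$ is right-continuous, lower semicontinuous and non-negative on $[0,\infty)$, and
\begin{equation}\label{eq:onesided}
h(x')-h(x)\le C(x'-x)\qquad\text{for $x<x'$ in a bounded set.}
\end{equation}

\begin{lmm}\label{L:poisson}
Under Assumption \ref{A:process}(b), let $I$ be a component of the relatively open set $\{h>0\}\subset[0,\infty)$. There is $a\in[\inf I,\sup I]$ such that $n=0$ a.e.\ on $I\cap(0,a)$ and $m=0$ a.e.\ on $I\cap(a,\infty)$. If $0\in I$, then $a=0$.
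\end{lmm}

\begin{proof}
Otherwise there are $x_-\le x_0<x_+$ in $I$ such that $\int_{x_0}^{x_+}m>0$ and either $\int_{x_-}^{x_0}n>0$ or $x_-=x_0=0$. On $[x_-,x_+]$ the function $h$ is bounded away from zero. For a constant $\theta>0$, solve the linear equation
$$
\psi'=\frac nh\bigl(q\psi+\one_{\{x<x_0\}}\bigr)-\frac{\theta m}{ph}\one_{\{x>x_0\}},
$$
with $\psi(x_-)=0$ in the first case and $\psi(0)=1$ in the second. Then $\psi(x_0)>0$, and for large $\theta$ the solution has a first zero in $(x_0,x_+)$. Set $\psi=0$ after that zero and before $x_-$.

We have $\psi\ge0$ and $\psi'\le Cn$. Since $h=pn+m$, we also have $q\psi-p\psi'\le Cm$. Consequently $(\delta-\cL)\psi\le Cm$, and $u-\varepsilon\psi$ is a supersolution for small $\varepsilon>0$. (In the second case it is non-negative because $h(0)>0$ forces $u(0)>0$.) This contradicts the minimality of $u$.
\end{proof}

\begin{lmm}\label{L:top}
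Under Assumption \ref{A:process} there is $R>1$ such that $n_\delta=0$ on $(R,\infty)$ for all $\delta\in J$.
\end{lmm}

\begin{proof}
As $\cL G$ is bounded on $[1,\infty)$, we can choose $R$ with $(\delta_1-\cL)G\ge f$ on $[R,\infty)$. Let $w(x)=G(x)+(u-G)(x\wedge R)$. Since $w\le u$, with equality up to $R$, we have $(\delta-\cL)w\ge f$ on $(0,R)$. On $(R,\infty)$ the function $w-G$ equals its non-negative global maximum, so the inequality holds there too.

At $R$ the distribution $-\cL w$ has no singular part in case (b). In case (a) it has a non-negative point mass, because the corner of $w$ is concave. Thus $w$ is a supersolution, and $w=u$.
\end{proof}

\subsection{Counting the bands and proof of Theorem \ref{T:finite}}

In the Gaussian case we show that barriers for different discount rates stay apart.

\begin{prpstn}\label{P:countA}
Under Assumption \ref{A:process}(a), let $B_\delta\subset[x_1,R]$ be the set of right endpoints of the components of $\{n_\delta>0\}$. Then
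$$
|\delta-\delta'|\le C|b-b'|\qquad\text{for all }b\in B_\delta,\ b'\in B_{\delta'}.
$$
\end{prpstn}

\begin{proof}
First, $h_\delta=0$ on $B_\delta$. Indeed, just to the left of $b\in B_\delta$ we have $n>0=n(b)$ and $h=\frac{\sigma^2}2n'$, so $h(b)\le0$. If $h(b)<0$, then $n'\le2h/\sigma^2<0$ near $b$, and $n$ would become negative.

Let $\varepsilon=\delta'-\delta>0$. We prove that $c\varepsilon\le h_{\delta'}(b)\le C|b-b'|$.

\emph{Upper bound.} In this part all functions refer to $\delta'$. Decrease $\rho$ so that $\rho\le x_1/4$, and let $I=[x_1/2,R+1]$ and $I'=[x_1/4,R+2]$. By Lemma \ref{L:gauss}(i), the function
$$
h+\cK n'=\delta'u-f-\tfrac{\sigma^2}2g'-\cK g'-\cL_1u
$$
is Lipschitz on $I$. Also $|n'|\le2|h|/\sigma^2$ a.e., because $m=0$ a.e.\ on $\{n>0\}$ and $n'=0$ a.e.\ on $\{n=0\}$. For $\eta>0$ define
$$
S=\sup_{x\in I'}\frac{|h(x)|}{|x-b'|+\eta}<\infty.
$$
On $I'\setminus I$ the quotient is at most $C$. For $x=b'+r\in I$, the equality $h(b')=0$ gives
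$$
|h(x)|\le C|r|+\frac{2S}{\sigma^2}\int|k(t-r)-k(t)|\,(|t|+\eta)\,dt.
$$
The term with $\eta$ contributes at most $2\kappa\eta$ to the integral. In the other term, the range $|t|\le2|r|$ contributes at most $4\kappa|r|$. If $|t|>2|r|$, every $s$ between $t-r$ and $t$ satisfies $|t|\le2|s|$, so this range contributes at most $2|r|\int|sk'(s)|\,ds=2\kappa|r|$. Therefore
$$
S\le C+12\kappa S/\sigma^2\le C+S/2.
$$
Letting $\eta\to0$ proves the upper bound.

\emph{Lower bound.} Let $Z=u_\delta-u_{\delta'}$ and $z=Z'$. Then $0\le z\le n_\delta$, so $z(b)=0$. By \eqref{eq:ha} and Proposition \ref{P:monotone}, the function $\Delta=h_{\delta'}-h_\delta$ satisfies
\begin{equation}\label{eq:Delta}
\Delta=\varepsilon u_{\delta'}-\delta Z+\cN Z,\qquad\Delta\ge-\tfrac{\sigma^2}2z'\quad\text{a.e.}
\end{equation}
We test these relations against a suitable function. Put $\alpha=\delta_2+\overline\Pi$. For $0<t<t_0\le x_1/2$, define
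$$
P(t)=\frac2{\sigma^2}\int_t^{t_0}\alpha(s)\exp\Bigl(\frac2{\sigma^2}\int_t^s\beta\Bigr)ds,\qquad\Phi(t)=\int_t^{t_0}P(s)\,ds,
$$
and set $P=\Phi=0$ on $[t_0,\infty)$. Since $\Phi(0)\le C\int_0^{t_0}s\alpha(s)\,ds$, we can fix $t_0$ so that $\Phi(0)\le1$. The function $\Phi$ is convex and non-increasing, $tP(t)\to0$ as $t\downarrow0$, and
\begin{equation}\label{eq:test}
\tfrac{\sigma^2}2\Phi''-\beta P-\alpha\Phi\ge0\quad\text{a.e.\ on }(0,\infty).
\end{equation}
Let $\psi(x)=\Phi(b-x)$ for $x\le b$, and let $\psi=\psi'=0$ on $(b,\infty)$. Write
$$
\langle F\rangle=\psi(b)F(b)-\int_{-\infty}^b\psi'F\,dx.
$$
If $F$ is locally Lipschitz, this equals $\int\psi F'\,dx$.

Use $\psi'\ge0$ and the inequality in \eqref{eq:Delta}, and integrate by parts. The boundary term vanishes because $z(b-t)\le Ct$. We get
\begin{equation}\label{eq:left}
\langle\Delta\rangle\le\Phi(0)\Delta(b)-\frac{\sigma^2}2\int_0^\infty\Phi''(t)z(b-t)\,dt.
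\end{equation}
Next, $\langle z\rangle=-\int\psi'z\,dx$, and for each $y$,
$$
\langle Z(\cdot+y)-Z-yz\rangle=\int_\xR z(x)\bigl[\psi(x-y)-\psi(x)+y\psi'(x)\bigr]dx.
$$
The bracket is non-negative for $x>b$. For $x=b-t<b$ it is non-negative by convexity if $y\ge-t$, and it equals $-\Phi(t)-|y|P(t)$ if $y<-t$. We may integrate against $\Pi$, because $|Z(\cdot+y)-Z-yz|\le C(y^2\wedge|y|)$ on $[b-t_0,b]$. The identity in \eqref{eq:Delta} and $u_{\delta'}'\ge g_0$ then give
\begin{equation}\label{eq:right}
\langle\Delta\rangle\ge\varepsilon g_0\int_0^\infty\Phi(t)\,dt-\int_0^\infty(\beta P+\alpha\Phi)(t)\,z(b-t)\,dt.
\end{equation}
Combining \eqref{eq:test}--\eqref{eq:right}, we find $h_{\delta'}(b)=\Delta(b)\ge\varepsilon g_0\int_0^\infty\Phi$.
\end{proof}

In the compound Poisson case we follow the lower endpoints of the bands instead.

\begin{prpstn}\label{P:countB}
Under Assumption \ref{A:process}(b), let $(b,b')$ be a component of $\{h_\delta>0\}$ not containing $0$, and suppose that the point $a$ of Lemma \ref{L:poisson} satisfies $a<b'$. If $\delta'=\delta+\varepsilon>\delta$, then $n_{\delta'}=0$ a.e.\ on $(a,(a+c\varepsilon)\wedge b')$. The constant $c$ does not depend on the component.
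\end{prpstn}

\begin{proof}
On $(a,b')$ we have $n_\delta=h_\delta/p>0$ a.e., so $b'\le R$. With $Z=u_\delta-u_{\delta'}$, formula \eqref{eq:hb} gives
$$
\Delta:=h_{\delta'}-h_\delta=\varepsilon u_{\delta'}-qZ+\int Z(\cdot+y)\Pi(dy).
$$
Since $h_\delta(b)=0$, we have $\Delta(b)\ge0$. By Lemma \ref{L:poisson}, almost every $x\in(a,b')$ with $n_{\delta'}(x)>0$ satisfies
$$
h_{\delta'}(x)=pn_{\delta'}(x)\le pn_\delta(x)=h_\delta(x),
$$
that is, $\Delta(x)\le0$. The integral in $\Delta$ is non-decreasing, and $Z'\le n_\delta$. So for such $x$,
\begin{equation}\label{eq:speed}
0\ge\Delta(x)-\Delta(b)\ge\varepsilon g_0(x-b)-q\int_a^xn_\delta.
\end{equation}
By \eqref{eq:onesided}, $n_\delta\le C(x-b)$ on $(a,x)$. Dividing \eqref{eq:speed} by $x-b$ gives $x-a\ge c\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:finite}]
\emph{Case} (a). Divide $[x_1,R]$ into $j$ intervals of equal length. By Proposition \ref{P:countA}, the rates $\delta$ for which $B_\delta$ meets the $i$th interval lie in an interval $J_{j,i}$ of length $CR/j$. Hence
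$$
\#B_\delta\le\liminf_{j\to\infty}\sum_{i=1}^j\one_{J_{j,i}}(\delta),
$$
and by Fatou's lemma the right-hand side has integral at most $CR$.

When $B_\delta$ is finite, the closure of $\{n_\delta>0\}$ is a union of at most $\#B_\delta$ disjoint compact intervals, the first of which starts at $0$. Take them as the bands of a control $D$. Then $u'=g$ at the barriers and on the gaps, and $m=0$ a.e.\ on the bands. As $\sigma>0$, the occupation formula shows that $m(X^D_t)=0$ for almost every $t<\tau$.

Apply It\^o's formula to $e^{-\delta t}u(X^D_t)$ until $X^D$ falls below a small level $\eta>0$. This is legitimate because $u'$ is locally Lipschitz on $(0,\infty)$; see \cite[Section IV.7]{Pr}. The rewards are non-negative and $X^D\le R$, so after localization we obtain
$$
u(x)\le J_\delta(x,D)+u(\eta)+e^{-\delta t}u(R).
$$
Let $t\to\infty$ and $\eta\to0$. By Lemma \ref{L:verification}, $D$ is optimal and $u_\delta=V_\delta$.

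\emph{Case} (b). Let $N_1(\delta)$ be the number of components of the kind described in Proposition \ref{P:countB}. Let $\ell(\delta)\le R$ be the Lebesgue measure of $\{n_\delta>0\}$; it is non-increasing in $\delta$. Apply the proposition to any finite collection of components and let $\varepsilon\downarrow0$. Wherever $\ell$ is differentiable, we get
\begin{equation}\label{eq:count}
c\,N_1(\delta)\le-\ell'(\delta).
\end{equation}
The right-hand side has integral at most $R$.

Suppose that $N_1(\delta)<\infty$. Form the union of $\{0\}$, the intervals $[a,b']$ of Proposition \ref{P:countB}, and the closure of the component of $\{h>0\}$ containing $0$, if there is one. This set has at most $N_1(\delta)+1$ components, which we take as bands. By Lemma \ref{L:poisson} and \eqref{eq:hb}, $m=0$ a.e.\ on the bands, $n=0$ a.e.\ on the gaps, and $h=0$ at the barriers.

Between jumps, the controlled process either moves through a band at speed $p$ or rests at a barrier while $D$ grows at rate $p$. The drift of $e^{-\delta t}u(X_t^D)$ plus the accumulated reward is $-e^{-\delta t}m$ in the first situation and $-e^{-\delta t}h$ in the second, and both vanish. Lump interventions leave this sum unchanged. As $u(X^D)$ is bounded and vanishes at ruin, $u=J_\delta(\cdot,D)$. Again $D$ is optimal and $u_\delta=V_\delta$.

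Since $J$ was arbitrary, (i) is proved. For (ii), note that $\delta\mapsto V_\delta(x)$ is a finite supremum of convex functions and is thus continuous. It agrees with the monotone function $\delta\mapsto u_\delta(x)$ on a dense set, hence everywhere. Proposition \ref{P:monotone} gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{T:infinite}}

We perturb the problem by bumps at a sequence of scales. For most discount rates the first barrier avoids all the bumps, while bumps arbitrarily close above it make waiting profitable. In this subsection $\star$ denotes convolution.

\emph{Step 1: scale functions.} Let $\phi(z)=\log\E_0e^{zX_1}$, and let $\varrho$ be the positive root of $\phi=\delta$. The scale function $W=W_\delta$ on $[0,\infty)$ has Laplace transform $1/(\phi-\delta)$. We use three known facts.
\begin{itemize}
\item The function $e^{-\varrho x}W(x)$ is non-decreasing. Moreover $W'(0^+)=\infty$, because $\sigma=0$ and $\Pi$ is infinite. See \cite{KKR}.
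\item Under our hypothesis on $\Pi$, the function $e^{\varrho x}/\phi'(\varrho)-W(x)$ is completely monotone. See \cite{L09} or \cite[Lemma 2.1]{JMP}.
\item Starting from $x\in[0,b]$, reflection at $b>0$ earns
\begin{equation}\label{eq:barrier}
w_b(x)=\Theta(b)W(x)-W\star f(x),\qquad\Theta=\frac{1+(W\star f)'}{W'}.
\end{equation}
If $w_b$ is defined by this formula for all $x\geq 0$, then $e^{-\delta t}w_b(X_t)+\int_0^te^{-\delta s}f(X_s)ds$, stopped on leaving a bounded subinterval of $[0,\infty)$, is a martingale. These statements are \cite[Proposition 1]{APP07} combined with the exit and resolvent formulas in \cite[Theorems 8.1, 8.7 and 8.11]{Ky}.
\end{itemize}
By the second fact, $W'''>0$, and all derivatives of $W_\delta$ are bounded on compact subsets of $(0,\infty)$, uniformly in $\delta\in J$. The identity $W_{\delta'}-W_\delta=(\delta'-\delta)W_\delta\star W_{\delta'}$ then shows that these derivatives are $C^1$ in $(\delta,x)$, and that
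$$
\partial_\delta W''=(W\star W)''=2W(0)W'+W'\star W'>0.
$$
Thus $1/W'$, which tends to zero at $0$ and at $\infty$, has a unique maximum point $b^0(\delta)>0$. The maximum is non-degenerate, and $db^0/d\delta<0$. Fix a compact interval $I\subset(0,\infty)$ whose interior contains $b^0(J)$.

\emph{Step 2: the choice of scales.} As $\sigma=0$ and the jumps are negative, $\cL w=\cT w'$, where
$$
\cT w(x)=\mu w(x)+\int_0^\infty\bigl(w(x)-w(x-t)\bigr)\overline\Pi(t)\,dt.
$$
For $l>0$ put
$$
\omega(l)=\mu l+\int_0^\infty(t\wedge l)\overline\Pi(t)dt,\qquad
\omega_1(l)=\int_0^lt\overline\Pi(t)dt,\qquad
\Gamma(l)=\frac{\omega_1(l)^2}{\omega(l)^3}+\frac{l^2\overline\Pi(l)}{3\omega(l)^2}.
$$
The function $\omega$ is concave, $\omega(0^+)=0$, and $\omega-l\omega'=\omega_1$. If $w$ is $A$-Lipschitz and $\|w\|\le Al$, then
\begin{equation}\label{eq:Tbound}
\|\cT w\|\le2A\,\omega(l).
\end{equation}

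We claim that $\limsup_{l\downarrow0}\Gamma(l)=\infty$. Suppose instead that $\Gamma$ is bounded near zero. Then $\omega_1/\omega\to0$, so $l\omega'/\omega\to1$, and $\omega(l)\le Cl^{3/4}$ for small $l$. It follows that $\overline\Pi(l)\le C\omega(l)^2/l^2\le Cl^{-1/2}$. So $\overline\Pi$ is integrable and $\omega(l)\le Cl$. The bound $\overline\Pi\le C\omega^2/l^2$ now shows that $\Pi$ is finite, a contradiction.

Let $\varepsilon>0$ be small and $M_j=2^j/\varepsilon$ for $j\geq 1$. By the claim we can choose successively numbers $l_j\in(0,1)$ such that, with $r_j=M_jl_j$,
\begin{equation}\label{eq:scales}
\Gamma(l_j)\ge M_j^4,\qquad r_1<\varepsilon,\qquad r_{j+1}<l_j\min\{1,\omega(l_j)\}.
\end{equation}

\emph{Step 3: the running reward.} Fix $\zeta\ge0$ with Lipschitz derivative, vanishing outside $(0,3)$, and such that $\zeta(t)=t^2$ on $[0,2]$. Define
$$
H_j=\frac{l_j^2}{M_j\omega(l_j)},\qquad
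\varphi_j(x)=H_j\sum_{i\in\mathbb Z\colon ir_j\in I}\zeta\Bigl(\frac{ir_j-x}{l_j}\Bigr),\qquad
\varphi=\sum_{j\ge1}\varphi_j.
$$
The bumps making up $\varphi_j$ have disjoint supports. By \eqref{eq:Tbound} and $\omega(l_j)\ge\mu l_j$,
\begin{equation}\label{eq:bumps}
\|\varphi_j\|+\|\varphi_j'\|+\|\cT\varphi_j'\|\le C/M_j,\qquad\|\cT\varphi_j\|\le Cl_j/M_j.
\end{equation}
The same bounds hold if some of the bumps are omitted. Hence $\varphi$ is a non-negative $C^1$ function with compact support in $(0,\infty)$, and both $\varphi$ and $\cT\varphi$ have $C^1$ norm at most $C\varepsilon$. On $[0,\infty)$ set
$$
f=f_0-\cT\varphi,\qquad f_0=\|\cT\varphi\|.
$$
Then $f\ge0$, $f\in C^1$, and $\|f\|+\|f'\|\le C\varepsilon$.

Taking Laplace transforms gives $(W\star\cT\varphi)'=\varphi+\delta W\star\varphi$. Therefore
$$
\Theta=\Theta^0-\frac\varphi{W'},\qquad\Theta^0=\frac{1+f_0W-\delta W\star\varphi}{W'}.
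$$
Since $W/W'\le1/\varrho$, the function $\Theta^0$ tends to $1/W'$ uniformly on $J\times(0,\infty)$ as $\varepsilon\to0$. The derivatives $\partial_x$, $\partial_x^2$ and $\partial_\delta\partial_x$ are continuous and converge uniformly on $J\times I$; here we use
$$
(W\star\varphi)''=W(0)\varphi'+W'\star\varphi',\qquad\partial_\delta(W\star\varphi)'=W\star W\star\varphi'.
$$
By Step 1 and the implicit function theorem, for small $\varepsilon$ the function $\Theta^0$ has a unique maximum point $b(\delta)$. It lies in the interior of $I$ and satisfies $db/d\delta\le-c$.

Call $\delta$ \emph{good} if, for every $j$, the distance from $b(\delta)$ to the support of $\varphi_j$ exceeds $l_j$. The excluded positions have total length at most
$$
\sum_j5l_j\bigl(|I|/r_j+1\bigr)\le C\varepsilon.
$$
So the rates that are not good have measure at most $C\varepsilon$. It remains to show that $N(\delta)=\infty$ for every good $\delta$.

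\emph{Step 4: no band control is optimal.} Fix a good $\delta$ and write $b=b(\delta)$. Since $\varphi\ge0=\varphi(b)$, the point $b$ is also the unique maximum point of $\Theta$. By \eqref{eq:barrier},
$$
w_b'-1=s+\varphi,\qquad s:=W'\,(\Theta^0(b)-\Theta^0).
$$
The function $s$ is $C^2$ and positive except at $b$, where $s(b)=s'(b)=0$.

Suppose that a band control is optimal for all initial states. If $b_1=0$, ruin from $0$ is immediate, because $\Pi$ is infinite. Then $V_\delta(x)=x<w_b(x)$ for small $x>0$, which is impossible. So $b_1>0$. In the absence of positive jumps, the control acts on $[0,b_1]$ as reflection at $b_1$, and \eqref{eq:barrier} forces $b_1=b$. Since $V_\delta$ has slope one on the gap $(b,a_2)$,
\begin{equation}\label{eq:Y}
V_\delta=w_b-Y\quad\text{on }(-\infty,a_2),\qquad Y(x)=\int_b^{x\vee b}(s+\varphi)\ge0.
\end{equation}
Note that $Y\in C^2(\xR)$. We show that $\cL Y<0$ at points arbitrarily close to $b$ on its right.

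Take $j$ large, and abbreviate $l=l_j$, $\omega=\omega(l_j)$ and $\omega_1=\omega_1(l_j)$. Let $x_0$ be the first multiple of $r_j$ above $b$, and put
$$
x=x_0-\theta l,\qquad\theta=\omega_1/\omega\in[0,1].
$$
The bump of $\varphi_j$ ending at $x_0$ lies entirely above $b$, so $b<x\le b+r_j$. We split $\cL Y(x)=\cT((s+\varphi)\one_{(b,\infty)})(x)$ into four parts.
\begin{itemize}
\item On $(-\infty,x]$ the function $s\one_{(b,\infty)}$ is $Cr_j$-Lipschitz and bounded by $Cr_j^2$. As in \eqref{eq:Tbound}, its contribution is at most $Cr_j\omega(r_j)\le CM_j^2l\omega$.
\item For $i<j$, the function $\varphi_i$ vanishes on $[b,x]$ and contributes nothing.
\item By \eqref{eq:scales} and \eqref{eq:bumps}, the functions $\varphi_i$ with $i>j$ contribute at most $Cl_{j+1}\le Cl\omega$ in total.
\item We have $\varphi_j(x-t)=H_j(\theta+t/l)^2$ for $0\le t\le l$, and $\varphi_j\ge0$. So the contribution of $\varphi_j$ is at most
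$$
\frac{H_j}l\Bigl(\theta^2\omega-2\theta\omega_1-\frac{l^2\overline\Pi(l)}3\Bigr)=-\frac{l\omega\,\Gamma(l)}{M_j}\le-M_j^3l\omega.
$$
\end{itemize}
The last term dominates. For large $j$ we thus have $x\in(b,a_2)$ and $(\cL-\delta)Y(x)<0$.

Start at $x$ and do nothing until the exit time $T$ from a small interval around $x$, with closure in $(b,a_2)$, on which $(\cL-\delta)Y<0$. Afterwards use the band control. By Step 1, \eqref{eq:Y} and Dynkin's formula, the reward is
$$
w_b(x)-\E_x\bigl[e^{-\delta T}Y(X_T)\bigr]=V_\delta(x)-\E_x\int_0^Te^{-\delta t}(\cL-\delta)Y(X_t)\,dt>V_\delta(x).
$$
This contradiction shows that $N(\delta)=\infty$. Taking $\varepsilon$ small enough proves the theorem. \qed

\section{Applications and examples}

We turn to de Finetti's problem, in which $f=0$ and $g\equiv1$, for the Cram\'er--Lundberg process. Premiums come in at rate $p>0$. Claims arrive at rate $\lambda>0$, with a distribution function $F$ on $(0,\infty)$ of finite mean. As before, $q=\delta+\lambda$.

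\begin{xmpl}[A distribution-free bound]\label{X:bound}
For every $p$, every $F$ and every $\delta_0>0$,
\begin{equation}\label{eq:CL}
\int_{\delta_0}^\infty\bigl(N(\delta)-1\bigr)\,\frac{(\delta_0+\lambda)\,d\delta}{(\delta+\lambda)^2}\le\frac\lambda{\delta_0},
\end{equation}
where the integral is an upper integral. The weight is a probability density, so the corresponding mean number of bands is at most $1+\lambda/\delta_0$.

To prove this, we make the constant in Proposition \ref{P:countB} explicit. In the notation of its proof, let $A=\int_a^xn_\delta>0$. By \eqref{eq:hb} and $h_\delta(b)=0$, on $(a,x)$ we have
$$
pn_\delta\le q\bigl(u_\delta(x)-u_\delta(b)\bigr)=q(x-b+A).
$$
By \eqref{eq:speed}, $x-b\le qA/\varepsilon$. Integrating over $(a,x)$ gives $pA\le qA(x-a)(1+q/\varepsilon)$, that is,
$$
x-a\ge\frac{p\varepsilon}{q(q+\varepsilon)}.
$$
Thus \eqref{eq:count} becomes $N(\delta)-1\le-q^2\ell'(\delta)/p$.

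Next, $h(0)\ge0$ gives $u(0)\ge p/q$. Hence $h(x)\ge\delta u(x)-p\ge\delta(x+p/q)-p$, and every zero of $h$ is at most $p\lambda/(\delta q)$. Each interval on which $n>0$ ends at such a zero, so $\ell(\delta)\le p\lambda/(\delta q)$. Integrating the bound on $N(\delta)-1$ yields \eqref{eq:CL}.
\end{xmpl}

\begin{xmpl}[An exceptional discount rate]\label{X:infinite}
Given $p,\lambda,\delta>0$, we construct claims with a bounded, compactly supported density, satisfying the net profit condition, for which $N(\delta)=\infty$. So ``almost every'' cannot be replaced by ``every'' in Theorem \ref{T:finite}.

Put $v=p/q$. The function $F_0(x)=(q/\lambda)(1-e^{-x/v})$ increases from $0$ to $1$ on $[0,x_*]$, where $x_*=v\log(q/\delta)$. The corresponding law has mean $v-\delta x_*/\lambda<p/\lambda$. Fix $\bar x<x_*$ close to $x_*$.

Choose disjoint closed intervals $I_1<I_2<\cdots$ inside a compact subset of $(0,\bar x)$. Take smooth functions $n,m\ge0$ on $[0,\bar x]$, small in $C^1$ norm, such that $n>0$ exactly in the interiors of the odd-numbered intervals and $m>0$ exactly in the interiors of the even-numbered ones. Extend $n$ by zero, and let
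$$
w(x)=v+x+\int_0^xn,\qquad x\ge0.
$$
On $[0,\bar x]$, the equation $(\delta-\cL)w=m$ reads
$$
\lambda vF(x)+\lambda\int_0^x(1+n(x-t))F(t)\,dt=qx+q\int_0^xn-pn(x)-m(x).
$$
This is a Volterra equation of the second kind for $F$, whose solution for $n=m=0$ is $F_0$. For small $n$ and $m$ the solution is $C^1$-close to $F_0$, so $F(0)=0$, $F'>0$ and $F(\bar x)<1$. Continue $F$ beyond $\bar x$ with slope $\delta/(2\lambda v)$ until it reaches $1$. Its mean is close to that of $F_0$, so the net profit condition holds.

For $x>\bar x$ define $m=(\delta-\cL)w$. Then $m(\bar x)=0$ and
$$
m'\ge q-\lambda\bigl(vF'+1+\|n\|\bigr)\ge0,
$$
provided that $\|n\|\le\delta/(2\lambda)$. Hence $w$ is a supersolution.

Let $h=pn+m$, and apply the following rule at time zero and after every claim. If $n>0$ at the current state, wait until the right end of that interval is reached. Otherwise, pay down to the nearest zero of $h$ at or below the current state. Then pay out the premiums until the next claim. This control intervenes only where $w'=1$, waits only where $m=0$, and rests only where $h=0$. As in the proof of Theorem \ref{T:finite}, it earns $w$. Thus $V_\delta=w$.

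Suppose that a control with finitely many bands were optimal. Since $V_\delta'=1$ on its gaps, each odd-numbered interval would lie in a band. Some band would contain two of them, and with them an even-numbered interval. Started at the left end of the latter, the control would earn at most
$$
w(x)-\E_x\int_0^\tau e^{-\delta t}m(X^D_t)\,dt<w(x).
$$
Hence $N(\delta)=\infty$. By Theorem \ref{T:finite}, the same claim distribution needs only finitely many bands at almost every other discount rate.
\end{xmpl}

\end{document}
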